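\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\OPT}{\mathsf{OPT}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{From Linear to Submodular Packing\\ via Hereditary Integrality Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruggmann and Zenklusen showed that a linear optimization oracle does not suffice for approximate submodular maximization. We prove a general reduction from submodular to linear objectives for packing problems whose linear relaxation stays strong when constraints are deleted. Let $A$ be a $\{0,1\}$-matrix such that every subsystem of $Ax\leq \mathbf{1}$, with $x\in[0,1]^n$, has integrality gap at most $\alpha$. Then any algorithm that rounds a packing linear program with matrix $A$ for linear objectives yields a randomized algorithm for non-negative submodular objectives, at the loss of a factor $O(\alpha\log^2(2\alpha))$.

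As a consequence, we obtain a randomized constant-factor approximation for monotone and non-monotone submodular maximization subject to $Ax\leq b$ whenever $A$ is a totally unimodular or, more generally, a balanced $\{0,1\}$-matrix. The capacities $b$ are arbitrary positive integers.

The loss in the reduction is nearly optimal, even for explicitly given integral polytopes. For every fixed $h\geq2$ and $\epsilon>0$, it is $\mathsf{NP}$-hard to find a $(1/h+\epsilon)$-approximation over the antichains of a partial order of height at most $h$, where $\alpha\leq h$. For integral packing polytopes given by $m$ inequalities, our algorithm achieves the ratio $\Omega(\log\log m/\log m)$. This is optimal up to a factor $O(\log\log m)$, unless $\mathsf{NP}$ has randomized subexponential-time algorithms.
\end{abstract}

\section{Introduction}

Let $E$ be a finite ground set. A function $f\colon 2^E\to\nnR$ is \emph{submodular} if the marginal value $f(X\cup\{v\})-f(X)$ of each element $v$ is non-increasing in $X\subseteq E\setminus\{v\}$. It is \emph{monotone} if all marginal values are non-negative. We access $f$ through a value oracle and do not assume monotonicity unless we say so.

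We study the maximization of such functions under packing constraints. A \emph{packing system} consists of $A\in\nnR^{m\times E}$ and $b\in\mathbb{R}_{>0}^m$ with $A_{iv}\leq b_i$ for all $i$ and $v$. The last condition only says that singletons are feasible. Writing $\chi^S$ for the characteristic vector of $S$, we let
\[
P\coloneqq\{x\in[0,1]^E\mid Ax\leq b\}
\qquad\text{and}\qquad
\mathcal{F}\coloneqq\{S\subseteq E\mid \chi^S\in P\},
\]
and we want to approximate
\[
\OPT\coloneqq\max_{S\in\mathcal{F}}f(S).
\]
A \emph{$\beta$-rounding algorithm} for the system receives weights $w\in\nnR^E$ and returns $S\in\mathcal{F}$ with $w(S)\geq\frac1\beta\max_{x\in P}w^\top x$. The smallest $\beta$ for which such sets always exist is the \emph{integrality gap}. If $P$ is integral, then a linear optimization oracle is a $1$-rounding algorithm. Our question is what a rounding algorithm for linear objectives implies for submodular ones.

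\subsection{Background}

The standard approach to submodular packing first maximizes the multilinear extension of $f$ over $P$. This can be done within a constant factor whenever linear functions can be optimized over $P$~\cite{CCPV,CVZ,FNS}. One then samples the elements independently according to the fractional solution, and discards some of them to become feasible. Chekuri, Vondr\'ak, and Zenklusen~\cite{CVZ} formalized the last step through contention resolution schemes.

This approach has been carried out for many constraints. Examples are matroids, knapsacks, and flows on trees~\cite{CVZ}, column-sparse systems~\cite{BKNS}, geometric set systems of low complexity~\cite{CH,EHR}, and graphs with suitable elimination orders~\cite{CQ}. Each analysis uses the combinatorial structure of its constraints, and the outcome is often within a constant factor of the guarantee for linear objectives. Chekuri and Quanrud~\cite{CQ} point to this pattern and raise the general question of how the two kinds of objectives are related.

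Bruggmann and Zenklusen~\cite{BZ} showed that the pattern has exceptions. For a certain down-closed family on $n$ elements, polynomially many calls to a linear optimization oracle give only an $O(\frac{\log n}{\sqrt n\log\log n})$-approximation. Their proof hides the feasible sets from the algorithm, and they asked for a hard family that is given explicitly. Chekuri, Rohwedder, Singer, Vondr\'ak, and Zenklusen~\cite{CRSVZ} recently showed that bipartite perfect matchings are such a family. They rule out an $\omega(\log\log n/\log n)$-approximation, assuming the projection games conjecture and that $\mathsf{NP}$ has no Las Vegas algorithms of subexponential running time. Perfect matchings are not down-closed, so they are not the solutions of a packing system.

\subsection{Main results and techniques}

A small example shows how independent sampling can fail on an integral polytope. Split $E$ into $g$ groups of equal and large size, and impose $x(r)\leq 1$ for every set $r$ with one element from each group. The feasible sets are the subsets of single groups. The polytope is integral and contains the point with all coordinates equal to $1/g$. Nevertheless, only about a $1/g$-fraction of a sample from this point can be kept.

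The integrality of this system is fragile. Mark one element in each group, put weight only on the marked elements, and retain only the constraints with exactly two of them. The resulting system has integrality gap at least $g/2$. Our main result says that this is typical: whenever independent sampling fails badly, some subsystem has a large integrality gap for a \emph{linear} objective.

\begin{defn}\label{def:gap}
The \emph{hereditary gap} of a family $\mathcal{R}\subseteq2^E$ is the largest integrality gap of
\[
\{x\in[0,1]^E\mid x(r)\leq1\text{ for all }r\in\mathcal{R}'\}
\]
over all $\mathcal{R}'\subseteq\mathcal{R}$. The hereditary gap of a matrix $A\in\nnR^{m\times E}$ is that of the family of its \emph{slices} $\{v\in E\mid 2^{k-1}<A_{iv}\leq2^k\}$, where $i\in[m]$ and $k\in\mathbb{Z}$.
\end{defn}

For a $\{0,1\}$-matrix, the non-empty slices are just its non-zero rows, which we identify with subsets of $E$. In bounds that involve $\log\log m$, we assume $m\geq16$, repeating rows if necessary.

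\begin{thm}\label{thm:main}
Consider a packing system with $m$ rows whose matrix has hereditary gap at most $\alpha$, and let
\[
\kappa\coloneqq\min\Big\{\alpha\log^2(2\alpha),\ \frac{\log m}{\log\log m}\Big\}.
\]
Given a linear optimization oracle for $P$ and a $\beta$-rounding algorithm, there is a randomized polynomial-time algorithm that, for every non-negative submodular $f$, returns a set $S\in\mathcal{F}$ with $\E[f(S)]=\Omega(\frac{1}{\beta\kappa})\cdot\OPT$.
\end{thm}

The algorithm calls the rounding algorithm once, and it need not know $A$, $\alpha$, or $m$. The substance of the theorem is the bound in terms of $\alpha$, which does not depend on the size of the instance. The bound in terms of $m$ comes from the usual Chernoff estimate for randomized rounding. We include it because it also turns out to be nearly tight.

For $\{0,1\}$-matrices, it is enough to be able to round systems with unit capacities.

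\begin{cor}\label{cor:unit}
Let $A\in\{0,1\}^{m\times E}$ be given explicitly. Suppose that we have a polynomial-time $\beta$-rounding algorithm for all systems $A'x\leq\mathbf{1}$ in which $A'$ is a row submatrix of $A$. Then non-negative submodular maximization subject to $Ax\leq b$ has a randomized polynomial-time approximation algorithm with ratio
\begin{enumerate}[label=\normalfont(\roman*),nosep]
\item $\Omega\big(1/(\beta^2\log^2(2\beta))\big)$ for $b=\mathbf{1}$, and
\item $\Omega\big(1/(\beta^3\log^4(2\beta))\big)$ for every $b\in\mathbb{Z}_{\geq1}^m$.
\end{enumerate}
\end{cor}

A $\{0,1\}$-matrix is \emph{balanced} if it has no square submatrix of odd order with exactly two ones in each row and column. Every totally unimodular $\{0,1\}$-matrix is balanced.

\begin{cor}\label{cor:balanced}
Non-negative submodular maximization subject to $Ax\leq b$, where $A$ is a balanced $\{0,1\}$-matrix and $b\in\mathbb{Z}_{\geq1}^m$, has a randomized polynomial-time constant-factor approximation.
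\end{cor}

Special cases, such as bipartite matchings and interval constraints, have long had constant-factor approximations, with far better constants than ours. We are not aware of an earlier constant factor for all totally unimodular $\{0,1\}$-matrices. Our proof uses no decomposition theorem.

These results rest on a statement about random sets that does not mention submodularity. For $x\in[0,1]^E$, let $R(x)$ contain each $v\in E$ independently with probability $x_v$. An \emph{$\epsilon$-thinning} of $R=R(x)$ is a random set $K\subseteq R$ with $\Pr[v\in R\setminus K]\leq\epsilon x_v$ for all $v\in E$.

\begin{thm}\label{thm:thinning}
Let $\mathcal{R}\subseteq2^E$ have hereditary gap at most $\alpha$, and let $\epsilon\in(0,1]$. There is a number $\lambda=\lambda(\alpha,\epsilon)=O\big(\alpha\epsilon^{-2}\log^2(2\alpha/\epsilon)\big)$ such that, for every $x\in[0,1]^E$, the set $R(x)$ has an $\epsilon$-thinning $K$ that always satisfies
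\[
|K\cap r|\leq\lambda\cdot\max\{1,x(r)\}\qquad\text{for all }r\in\mathcal{R}.
\]
\end{thm}

The idea of the proof is as follows. If no thinning exists, then a typical sample contains many large sets that lie inside single rows. We average these sets into a measure and draw a second, independent sample. Each fixed row is unlikely to be overloaded by the second sample. After deleting the overloaded rows, the hereditary gap provides a large subset of the second sample that meets each remaining row at most once. An entropy argument shows that this subset nevertheless has to contain two elements of many rows. This last step is in the spirit of the graph container method of Kleitman and Winston~\cite{KW}.

The thinning need not be monotone in $R$, a property on which the analysis of contention resolution schemes in~\cite{CVZ} relies. We show that monotonicity is unnecessary when $\epsilon$ is small.

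Finally, we show that integrality of $P$ cannot replace the hereditary assumption, for any efficient algorithm. The hard instances are classical. The \emph{chain system} of a partial order has a constraint $x(r)\leq1$ for each set $r$ in a list of chains that includes all maximal ones. Its feasible sets are the antichains, and its polytope is integral~\cite{Stanley}. The \emph{height} of the order is the size of a longest chain.

\begin{thm}\label{thm:hardness}
Consider the problem of maximizing the rank function of a partition matroid over an explicitly listed chain system with $m$ rows.
\begin{enumerate}[label=\normalfont(\roman*),nosep]
\item For all fixed $h\geq2$ and $\epsilon>0$, it is $\mathsf{NP}$-hard to find a $(1/h+\epsilon)$-approximation, even if the height and the hereditary gap are at most $h$.
\item There is no polynomial-time $\omega\big((\log\log m)^2/\log m\big)$-approximation, unless $\mathsf{NP}\subseteq\bigcap_{\gamma>0}\mathsf{DTIME}(2^{N^\gamma})$.
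\end{enumerate}
\end{thm}

The reductions are deterministic, so they also apply to randomized algorithms under the corresponding randomized assumptions. Hence, already for $\beta=1$, the two terms in $\kappa$ are optimal up to factors $O(\log^2(2\alpha))$ and $O(\log\log m)$, respectively. Theorem~\ref{thm:hardness} also answers the question of~\cite{BZ} with a down-closed family whose convex hull is written out in the input. The ratio in~(i) is exact: an order of height $h$ splits into $h$ antichains, and the best of them is a $1/h$-approximation for monotone $f$. For $h=2$, the feasible sets are the stable sets of a bipartite graph.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:reduction} proves Theorem~\ref{thm:thinning} and derives the algorithmic results from it. Section~\ref{sec:hardness} proves Theorem~\ref{thm:hardness}.

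\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. The \emph{multilinear extension} of $f$ is $F(x)\coloneqq\E[f(R(x))]$. For submodular $f$, it is concave along non-negative directions~\cite{CCPV}. Since $F(0)\geq0$, this gives
\begin{equation}\label{eq:scaling}
F(tx)\geq t\cdot F(x)\qquad\text{for }t\in[0,1].
\end{equation}
We use the measured continuous greedy algorithm of Feldman, Naor, and Schwartz as a black box.

\begin{thm}[\cite{FNS}]\label{thm:fns}
Given a linear optimization oracle for the polytope $P$ of a packing system and a non-negative submodular $f$, one can compute in randomized polynomial time a point $x\in P$ with $\E[F(x)]=\Omega(1)\cdot\OPT$.
\end{thm}

We need the Chernoff bound in the following form. If $X$ is a sum of independent $[0,1]$-valued random variables and $\E[X]\leq\nu\leq t$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\geq t]\leq(e\nu/t)^t.
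\end{equation}

A \emph{label cover instance} consists of a bipartite graph, an alphabet $\Sigma$, and a relation $\Pi_g\subseteq\Sigma^2$ for each edge $g$. A labeling of the vertices \emph{satisfies} $g$ if the labels of its endpoints form a pair in $\Pi_g$. The PCP theorem and parallel repetition give the following.

\begin{thm}[\cite{ALMSS,Raz}]\label{thm:lc}
Given $\eta\in(0,1/2)$ and a $3$-CNF formula of size $N$, one can construct a label cover instance in time $N^{O(\log(1/\eta))}$ with the following properties. If the formula is satisfiable, then some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $\eta$-fraction of them.
\end{thm}

\section{From linear to submodular objectives}\label{sec:reduction}

We first prove Theorem~\ref{thm:thinning}. We then describe the algorithm and show that a thinning retains most of the submodular value. The section ends with the two corollaries.

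\subsection{Thinning random sets}

The core of Theorem~\ref{thm:thinning} is the case in which all rows have fractional load at most one and the deleted elements are measured by a fixed weight function.

\begin{lem}\label{lem:core}
Let $\mathcal{R}$ have hereditary gap at most $\alpha$, and let $\epsilon\in(0,1]$. There is a number $L=L(\alpha,\epsilon)=O\big(\alpha\epsilon^{-2}\log^2(2\alpha/\epsilon)\big)$ with the following property. If $x\in[0,1]^E$ satisfies $x(r)\leq1$ for all $r\in\mathcal{R}$, and $w\in\nnR^E$, then we can assign to every $X\subseteq E$ a subset $K(X)\subseteq X$ such that $|K(X)\cap r|\leq L$ for all $r\in\mathcal{R}$ and, for $R=R(x)$,
\[
\E[w(R\setminus K(R))]\leq\epsilon\cdot w^\top x.
\]
\end{lem}

\begin{proof}
Let $\nu\geq2$ be the smallest integer with $e^\nu\geq5000\,\alpha\nu^3/\epsilon^3$, so that $\nu=O(\log(2\alpha/\epsilon))$. Let $s\coloneqq\lceil625\,\alpha\nu^2/\epsilon^2\rceil$ and $L\coloneqq s+\nu$. These choices ensure
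\begin{equation}\label{eq:parameters}
e^2\nu s/\epsilon\leq e^\nu .
\end{equation}
We always delete the elements with $w_vx_v=0$. Of the others, we always keep those with $x_v>1/\nu$, since a row contains fewer than $\nu$ of them. It therefore suffices to achieve $|K(X)\cap r|<s$ under the assumption that $w_v>0$ and $0<x_v\leq1/\nu$ for all $v$. We number the elements so that $E=[n]$ and $w_1\geq\dots\geq w_n$, and we write $W\coloneqq w^\top x$.

\medskip\noindent\emph{Step 1: A measure on overloaded sets.}
We define $K(X)$ by the local-ratio rule~\cite{BE}. Initially, each $v\in X$ has residual weight $w_v$. As long as some row contains an $s$-element set $Q\subseteq X$ whose residual weights are all positive, we subtract the smallest of these weights from each of them, and call the subtracted amount $a_X(Q)$. For all sets $Q$ that are never chosen, let $a_X(Q)=0$. In the end, $K(X)$ consists of the elements with positive residual weight. It meets each row in fewer than $s$ elements, and $w(X\setminus K(X))\leq s\sum_Qa_X(Q)$.

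Let $\mu(Q)\coloneqq\E[a_R(Q)]$ and $M\coloneqq\sum_Q\mu(Q)$. We are done if $sM\leq\epsilon W$, so we assume
\begin{equation}\label{eq:assumption}
sM>\epsilon W
\end{equation}
and derive a contradiction. Together with~\eqref{eq:parameters}, this assumption gives
\begin{equation}\label{eq:error}
e^{2-\nu}\nu W\leq M.
\end{equation}
The total amount subtracted from $v$ is at most $w_v$, and $a_R(Q)>0$ requires $Q\subseteq R$. Hence, for distinct $u$ and $v$,
\begin{equation}\label{eq:marginals}
\mu_v\coloneqq\sum_{Q\ni v}\mu(Q)\leq x_vw_v
\qquad\text{and}\qquad
\mu_{uv}\coloneqq\sum_{Q\ni u,v}\mu(Q)\leq x_ux_vw_v.
\end{equation}
Let $E^+\coloneqq\{v\mid\mu_v\geq\epsilon x_vw_v/2\}$. We have $\sum_v\mu_v=sM$, and the elements outside $E^+$ contribute at most $\epsilon W/2<sM/2$ to this sum. Thus,
\begin{equation}\label{eq:Eplus}
\sum_{v\in E^+}x_vw_v\geq\sum_{v\in E^+}\mu_v\geq sM/2.
\end{equation}
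The sample $R$ plays no further role. We only use the deterministic measure $\mu$.

\medskip\noindent\emph{Step 2: A second sample.}
Let $Z$ contain each $v\in E^+$ independently with probability $\nu x_v$. Call a row $r$ \emph{light} if $|r\cap Z|\leq6\nu$. The point $\chi^Z/(6\nu)$ satisfies the unit-capacity constraints of all light rows. By Definition~\ref{def:gap}, there is a set $S=S(Z)\subseteq Z$ that meets every light row at most once and has $w(S)\geq w(Z)/(6\nu\alpha)$. By~\eqref{eq:Eplus},
\begin{equation}\label{eq:Slarge}
\E[w(S)]\geq\frac{sM}{12\alpha}.
\end{equation}
Consider a set $Q$ with $\mu(Q)>0$, a row $r\supseteq Q$, and distinct $u,v\in Q$. If $u,v\in S$, then $u,v\in Z$, and $Z$ contains at least $6\nu-1$ further elements of $r$. These two events are independent. Since $6\nu-1\geq2e\nu$, inequality~\eqref{eq:chernoff} bounds the probability of the second one by $2^{-5\nu}$. Therefore, $\Pr[u,v\in S]\leq\nu^2x_ux_v2^{-5\nu}$. Because $\sum_{u<v}\mu_{uv}=\binom s2M$, and $s\nu\leq e^\nu$ by~\eqref{eq:parameters}, we obtain
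\begin{equation}\label{eq:fewpairs}
\sum_{u<v}\frac{\mu_{uv}}{x_ux_v}\Pr[u,v\in S]\leq\binom s2\nu^22^{-5\nu}M\leq\frac M2.
\end{equation}

\medskip\noindent\emph{Step 3: A bounded density for $S$.}
We reveal $S$ element by element and define the random variables
\[
p_v\coloneqq\Pr\big[v\in S\mid S\cap[v-1]\big]
\qquad\text{and}\qquad
y_v\coloneqq
\begin{cases}
p_v/x_v&\text{if }p_v\leq e^2\nu x_v,\\
0&\text{otherwise.}
\end{cases}
\]
The truncation is needed because $S\cap[v-1]$ may carry information on whether $v\in Z$. Let $U\coloneqq\sum_vx_vw_v\E[y_v]$. We claim that
\begin{equation}\label{eq:truncation}
\E[w(S)]\leq(1+\nu)U+M.
\end{equation}

Fix $k\in[n]$. The probability of any particular outcome of $S\cap[k]$ is at most the probability that $Z$ contains this outcome. Hence, with probability one,
\[
\prod_{v\in[k]\cap S}p_v\prod_{v\in[k]\setminus S}(1-p_v)\leq\prod_{v\in[k]\cap S}\nu x_v.
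\]
We take logarithms and expectations, and use $(1-p)\log(1-p)\geq-p$. With $t_v\coloneqq p_v/(e\nu x_v)$ and the convention $0\log0=0$, the result is $\sum_{v\leq k}\E[p_v\log t_v]\leq0$. This holds for every $k$, and $w$ is non-increasing, so
\begin{equation}\label{eq:entropy}
\sum_vw_v\E[p_v\log t_v]\leq0.
\end{equation}
Moreover, we always have
\[
p_v\log t_v\geq p_v-(1+\nu)x_vy_v-e^{1-\nu}\nu x_v.
\]
Indeed, if $t_v>e$, then the left-hand side is at least $p_v$. If $0<t_v\leq e$, then $x_vy_v=p_v$, and the inequality follows from $\log(1/t_v)\leq\nu+e^{-\nu}/t_v$. The case $t_v=0$ is trivial. Inserting the inequality into~\eqref{eq:entropy}, and using $\sum_vw_v\E[p_v]=\E[w(S)]$ and~\eqref{eq:error}, proves~\eqref{eq:truncation}.

\medskip\noindent\emph{Step 4: Counting pairs.}
Define
\[
\sigma\coloneqq\frac1M\sum_Q\mu(Q)\E[y(Q)]=\frac1M\sum_v\mu_v\E[y_v]
\qquad\text{and}\qquad
T\coloneqq\sum_{u<v}\mu_{uv}\E[y_uy_v].
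\]
Since $y$ vanishes outside $E^+$, we have
\begin{equation}\label{eq:Usigma}
U\leq2\sigma M/\epsilon.
\end{equation}
By the Cauchy--Schwarz inequality and $y_v\leq e^2\nu$,
\begin{equation}\label{eq:Tlower}
2T=\sum_Q\mu(Q)\E\Big[y(Q)^2-\sum_{v\in Q}y_v^2\Big]\geq M(\sigma^2-e^2\nu\sigma).
\end{equation}

For an upper bound on $T$, let $c_{uv}\coloneqq\mu_{uv}/(x_ux_vw_v)$, which lies in $[0,1]$ by~\eqref{eq:marginals}. Let
\[
\Lambda_v\coloneqq\sum_{u<v}c_{uv}p_u,
\qquad
N_v\coloneqq\sum_{u\in S,\,u<v}c_{uv},
\qquad
\xi_v\coloneqq\Lambda_v/2-N_v.
\]
For $c,p\in[0,1]$, we have $1-p+pe^{-c}\leq e^{-cp/2}$. Conditioning successively on $S\cap[u-1]$ for $u=v-1,\dots,1$ thus shows that $\E[e^{\xi_v}]\leq1$. Next, $\xi_v\leq\nu+e^{\xi_v-\nu}$ implies $\Lambda_v\leq2N_v+2\nu+2e^{\xi_v-\nu}$. Using $x_uy_u\leq p_u$ and $y_u\leq e^2\nu$ for all $u$, we get
\[
T\leq\sum_vw_v\E[x_vy_v\Lambda_v]\leq2\sum_vw_v\E[p_vN_v]+2\nu U+2e^{2-\nu}\nu W.
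\]
The variable $N_v$ is determined by $S\cap[v-1]$. Hence, $\sum_vw_v\E[p_vN_v]$ is exactly the left-hand side of~\eqref{eq:fewpairs}. With~\eqref{eq:error} and~\eqref{eq:Usigma}, this yields
\[
T\leq3M+4\nu\sigma M/\epsilon.
\]
Comparing this with~\eqref{eq:Tlower} gives $\sigma^2\leq16\nu\sigma/\epsilon+6$, and so $\sigma\leq17\nu/\epsilon$. Finally, \eqref{eq:Slarge}, \eqref{eq:truncation}, and~\eqref{eq:Usigma} imply
\[
s\leq12\alpha\Big(\frac{2(1+\nu)\sigma}{\epsilon}+1\Big)
\leq12\alpha\Big(\frac{51\nu^2}{\epsilon^2}+1\Big)
\leq\frac{624\,\alpha\nu^2}{\epsilon^2},
\]
which contradicts the choice of $s$.
\end{proof}

To handle all loads, we apply Lemma~\ref{lem:core} to subsamples of $R(x)$, one for each power of two. Averaging over the subsample makes the deletion probabilities decrease geometrically, so the number of different loads does not matter.

\begin{proof}[Proof of Theorem~\ref{thm:thinning}]
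We may assume $x_v>0$ for all $v$. Let $\epsilon'\coloneqq\epsilon/32$ and $L\coloneqq L(\alpha,\epsilon')$. Fix an integer $j\geq0$, and let $\mathcal{R}_j$ consist of the rows with $x(r)\leq2^j$.

Consider randomized maps $K_j$ that send each $X\subseteq E$ to a subset of $X$ with at most $L$ elements in each row of $\mathcal{R}_j$. For $X=R(2^{-j}x)$, the vectors $(\Pr[v\in X\setminus K_j(X)])_{v\in E}$ of all such maps form a polytope. By Lemma~\ref{lem:core}, for each $w\geq0$, this polytope has a point of weight at most $\epsilon'2^{-j}w^\top x$. By the separation theorem, it has a point that is coordinate-wise at most $\epsilon'2^{-j}x$. Let $K_j$ be the corresponding map.

Now let $R=R(x)$, and obtain $R_j$ from $R$ by keeping each element independently with probability $\theta\coloneqq2^{-j}$. For $v\in E$, define
\[
\phi_{jv}\coloneqq\Pr\big[v\notin K_j(R_j\cup\{v\})\mid R_j\setminus\{v\}\big]
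\qquad\text{and}\qquad
\pi_{jv}\coloneqq\E\big[\phi_{jv}\mid R\setminus\{v\}\big].
\]
Since $R_j$ is distributed as $R(2^{-j}x)$, we have $\E[\pi_{jv}]=\E[\phi_{jv}]\leq\epsilon'$. We claim that
\begin{equation}\label{eq:variance}
\Var[\pi_{jv}]\leq\theta\Var[\phi_{jv}]\leq\theta\epsilon'.
\end{equation}
The second inequality holds because $\phi_{jv}\in[0,1]$. The first one is trivial for $j=0$. For $j\geq1$, expand $\phi_{jv}$ in the orthonormal basis formed by the products of the variables
\[
\psi_u\coloneqq\frac{\chi^{R_j}_u-\theta x_u}{\sqrt{\theta x_u(1-\theta x_u)}},\qquad u\neq v.
\]
Conditioning on $R\setminus\{v\}$ replaces these by independent variables with mean zero and variances $\theta(1-x_u)/(1-\theta x_u)\leq\theta$. So the products stay orthogonal, and each non-empty product has second moment at most $\theta$. This proves~\eqref{eq:variance}.

Let
\[
K\coloneqq\{v\in R\mid\pi_{jv}\leq1/2\text{ for all }j\geq0\}.
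\]
Chebyshev's inequality gives $\Pr[\pi_{jv}>1/2]\leq16\epsilon'2^{-j}$. The variables $\pi_{jv}$ do not depend on whether $v\in R$, and hence $\Pr[v\in R\setminus K]\leq32\epsilon'x_v=\epsilon x_v$.

Finally, let $r\in\mathcal{R}$, and choose $j\geq0$ minimal with $r\in\mathcal{R}_j$. For every outcome of $R$,
\[
L\geq\E\big[|K_j(R_j)\cap r|\;\big|\;R\big]=2^{-j}\sum_{v\in R\cap r}(1-\pi_{jv})\geq2^{-j-1}|K\cap r|.
\]
Since $2^j\leq2\max\{1,x(r)\}$, the theorem holds with $\lambda=4L$.
\end{proof}

\subsection{The rounding procedure}

Algorithm~\ref{alg:round} turns a fractional point into a linear objective and passes this objective to the rounding algorithm. The thinning appears only in its analysis.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Linearize-and-Round$(f,x)$}\label{alg:round}
\KwIn{A submodular function $f\colon2^E\to\nnR$, a point $x\in P$, and a $\beta$-rounding algorithm.}
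\KwOut{A set in $\mathcal{F}$.}
Sample $R=R(x)$, and order $R$ uniformly at random.\label{line:sample}\;
For $v\in R$, let $R_{<v}$ be the set of earlier elements, and let $w_v\gets\max\{0,f(R_{<v}\cup\{v\})-f(R_{<v})\}$. For $v\notin R$, let $w_v\gets0$.\label{line:weights}\;
Let $S$ be the output of the rounding algorithm for the weights $w$.\;
\Return $\{v\in S\mid w_v>0\}$\;
\end{algorithm}

The marginal values in line~\ref{line:weights} add up to $f(R)-f(\emptyset)$, so
\begin{equation}\label{eq:total}
f(\emptyset)+\E[w(R)]\geq F(x).
\end{equation}
Moreover, by submodularity,
\begin{equation}\label{eq:minorant}
f(S)\geq f(\emptyset)+w(S)\qquad\text{whenever }w_v>0\text{ for all }v\in S.
\end{equation}

The weight $w_v$ depends on $R$, and a thinning might delete $v$ precisely when $w_v$ is large. The next lemma shows that the random order limits this effect.

\begin{lem}\label{lem:order}
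Let $K$ be an $\epsilon$-thinning of $R$ that, given $R$, is independent of the random order. Then
\[
\E[w(R\setminus K)]\leq\sqrt{2\epsilon}\cdot\E[w(R)].
\]
\end{lem}

\begin{proof}
We generate the order by arrival times $t_u$, which are uniform in $[0,1]$ and independent of each other and of $(R,K)$. Fix an element $v$ with $x_v>0$, and condition on $v\in R$ throughout. The event $B\coloneqq\{v\notin K\}$ then has probability at most $\epsilon$. It suffices to show that $\E[\mathbf{1}_Bw_v]\leq\sqrt{2\epsilon}\E[w_v]$. By integration over $z$, this follows if
\begin{equation}\label{eq:level}
\Pr[B\text{ and }w_v>z]\leq\sqrt{2\epsilon}\cdot\Pr[w_v>z]\qquad\text{for all }z\geq0.
\end{equation}

By submodularity, the family $\mathcal{D}\coloneqq\{X\subseteq E\setminus\{v\}\mid f(X\cup\{v\})-f(X)>z\}$ is down-closed. Let $X_t\coloneqq\{u\in R\setminus\{v\}\mid t_u<t\}$, and let $\tau$ be the length of the interval $\{t\in[0,1]\mid X_t\in\mathcal{D}\}$. Averaging over $t_v$ shows that the two probabilities in~\eqref{eq:level} are $\E[\mathbf{1}_B\tau]$ and $\E[\tau]$.

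Let $q(t)\coloneqq\Pr[X_t\in\mathcal{D}]$. The set $X_t$ contains each $u\neq v$ independently with probability $tx_u$. For $t+t'\leq1$, we can therefore couple $X_{t+t'}$ so that it contains independent copies of $X_t$ and $X_{t'}$. Hence, $q(t+t')\leq q(t)q(t')$, and
\[
\E[\tau^2]=2\int_0^1t\,q(t)\,dt=2\iint_{\substack{t,t'\geq0\\ t+t'\leq1}}q(t+t')\,dt\,dt'\leq2\E[\tau]^2.
\]
The Cauchy--Schwarz inequality now gives $\E[\mathbf{1}_B\tau]\leq\sqrt{2\epsilon}\E[\tau]$, which is~\eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute $x\in P$ by Theorem~\ref{thm:fns} and run Algorithm~\ref{alg:round}. We claim that, for every $x\in P$, the set $R=R(x)$ has a $\frac1{32}$-thinning $K$ with $\chi^K/\rho\in P$, where $1\leq\rho=O(\kappa)$. Given the claim, we may take $K$ independent of the order, conditionally on $R$. By~\eqref{eq:minorant}, Lemma~\ref{lem:order}, and~\eqref{eq:total}, the expected value of the output is then at least
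\[
f(\emptyset)+\frac{\E[w(K)]}{\beta\rho}\geq f(\emptyset)+\frac{3\E[w(R)]}{4\beta\rho}\geq\frac{3F(x)}{4\beta\rho},
\]
as required.

For the first term in $\kappa$, apply Theorem~\ref{thm:thinning} to the slices of $A$, with $\epsilon=1/32$. Fix a row $i$, and let $r_k\coloneqq\{v\mid2^{k-1}<A_{iv}\leq2^k\}$. We have $\sum_k2^kx(r_k)\leq2b_i$. Also, $r_k\neq\emptyset$ implies $2^k<2b_i$, so the numbers $2^k$ of the non-empty slices add up to less than $4b_i$. Thus,
\[
\sum_{v\in K}A_{iv}\leq\sum_{k\colon r_k\neq\emptyset}2^k\lambda\big(1+x(r_k)\big)\leq6\lambda b_i,
\]
and we can take $\rho=6\lambda=O(\alpha\log^2(2\alpha))$.

For the second term, choose $t=O(\log m/\log\log m)$ with $t\geq1$ and $m(e/t)^t\leq1/32$. Let $K=R$ if $A\chi^R\leq(t+1)b$, and let $K=\emptyset$ otherwise. Given $v\in R$, the second case requires that the other elements put a load of at least $tb_i$ on some row $i$. By~\eqref{eq:chernoff}, this has probability at most $1/32$. So we can also take $\rho=t+1$.
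\end{proof}

\subsection{Applications}

To pass from unit capacities to arbitrary ones, we scale the fractional point down. The thinning then satisfies all large capacities by itself, and the small ones can be replaced by $1$.

\begin{proof}[Proof of Corollary~\ref{cor:unit}]
The hereditary gap of $A$ is at most $\beta$, so part~(i) follows from Theorem~\ref{thm:main}.

For part~(ii), let $\lambda\coloneqq\lambda(\beta,1/32)\geq1$. We compute $x\in P$ by Theorem~\ref{thm:fns} and execute lines~\ref{line:sample} and~\ref{line:weights} of Algorithm~\ref{alg:round} for $x'\coloneqq x/(2\lambda)$. Next, we find an optimal solution $y$ of the linear program
\[
\max\big\{w^\top y\;\big|\;0\leq y\leq\chi^R,\ y(r)\leq\lambda\max\{1,x'(r)\}\text{ for all rows }r\big\},
\]
and we let $K'\coloneqq\{v\mid y_v\geq1/2\}$. The thinning $K$ from Theorem~\ref{thm:thinning} gives the feasible solution $\chi^K$. Therefore,
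\[
w(R\setminus K')\leq2\big(w(R)-w^\top y\big)\leq2w(R\setminus K),
\]
and Lemma~\ref{lem:order} yields $\E[w(K')]\geq\E[w(R)]/2$.

Each row $r$ with capacity $b_r$ satisfies $|K'\cap r|\leq\max\{2\lambda,b_r\}$. In particular, $K'$ respects all capacities that are at least $2\lambda$. Let $A'$ consist of the other rows. The point $\chi^{K'}/(2\lambda)$ satisfies the system with matrix $A'$ and unit capacities. We apply the rounding algorithm to this system, with the weights outside $K'$ set to zero, and we drop the elements of weight zero from its output. This gives a set $S\subseteq K'$ with $S\in\mathcal{F}$ and $w(S)\geq w(K')/(2\lambda\beta)$. By~\eqref{eq:minorant}, \eqref{eq:total}, and~\eqref{eq:scaling}, for fixed $x$,
\[
\E[f(S)]\geq\frac{F(x')}{4\lambda\beta}\geq\frac{F(x)}{8\lambda^2\beta}.
\]
Since $\lambda=O(\beta\log^2(2\beta))$, this proves~(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
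Every row submatrix $A'$ of a balanced matrix is balanced. Hence, $\{x\in[0,1]^E\mid A'x\leq\mathbf{1}\}$ is integral~\cite{Berge,FHO}, and linear programming is a $1$-rounding algorithm for it. Now apply Corollary~\ref{cor:unit}.
\end{proof}

\section{Hardness of approximation}\label{sec:hardness}

We now prove Theorem~\ref{thm:hardness}. The instances consist of $h$ levels that compete for the points of a product space. A satisfying assignment lets each level reach almost its full value with few points. Without one, a level has to occupy a share of the space that is roughly equal to its value.

\subsection{A family of hard instances}

We first recast label cover as a covering problem. This step combines the familiar minimization version of label cover (see, e.g.,~\cite{DS}) with pairwise independent sampling~\cite{CG}. A \emph{tile system} consists of a finite set $\Omega$, a set $\mathcal{C}$ of colors, and a list $\mathcal{T}$ of subsets of $\Omega$, called \emph{tiles}, each of which has one color. The \emph{density} of $\Gamma\subseteq\Omega$ is $|\Gamma|/|\Omega|$. We say that $\Gamma$ \emph{contains a color} if it contains a tile of that color.

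\begin{lem}\label{lem:tiles}
Let $1/\delta\geq2$ be an integer. Given a $3$-CNF formula of size $N$, one can construct a tile system in time $N^{O(\log(1/\delta))}$ with the following properties.
\begin{enumerate}[label=\normalfont(\roman*),nosep]
\item If the formula is satisfiable, then some set of density at most $\delta$ contains all colors.
\item Otherwise, every set of density at most $1-\delta$ contains at most $\delta|\mathcal{C}|$ colors.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Theorem~\ref{thm:lc} with $\eta\coloneqq\delta^7/128$, and let $\mathcal{C}$ be the edge set. By adding labels that occur in no relation, we may assume that $t\coloneqq\delta|\Sigma|$ is an integer. There are $2|\mathcal{C}||\Sigma|$ triples $(g,u,a)$ consisting of an edge $g$, an endpoint $u$ of $g$, and a label $a$. Choose a prime $p$ between $2|\mathcal{C}||\Sigma|$ and $4|\mathcal{C}||\Sigma|$, and identify the triples with distinct elements of $\mathbb{F}_p$.

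Let $\Omega\coloneqq\mathbb{F}_p^2$. A point $(c,d)\in\Omega$ \emph{sees} the pair $(u,a)$ if one of the field elements $c+id$, $0\leq i<t$, is a triple of the form $(g,u,a)$. For a uniformly random point, these $t$ field elements are uniform and pairwise independent. For each edge $g=uv$ and each $(a,a')\in\Pi_g$, we create a tile of color $g$, consisting of the points that see $(u,a)$ or $(v,a')$.

Suppose that a labeling $\ell$ satisfies all edges. The set of points that see some pair $(u,\ell(u))$ contains all colors. Its density is at most $t\cdot2|\mathcal{C}|/p\leq\delta$.

Now suppose that the formula is unsatisfiable, and let $\Gamma$ have density at most $1-\delta$. Let $\Sigma_u$ be the set of labels $a$ for which all points that see $(u,a)$ lie in $\Gamma$. Let
\[
k\coloneqq\sum_{uv\in\mathcal{C}}\big(|\Sigma_u|+|\Sigma_v|\big)
\]
be the number of triples $(g,u,a)$ with $a\in\Sigma_u$. The $t$ field elements of any point outside $\Gamma$ avoid all these triples. If $k>0$, then Chebyshev's inequality gives $\delta\leq p/(tk)$. Thus, $k\leq4|\mathcal{C}|/\delta^2$, and at most a $\delta/2$-fraction of the edges $uv$ have $|\Sigma_u|+|\Sigma_v|>8/\delta^3$.

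Label each vertex $u$ independently by a uniformly random element of $\Sigma_u$, or arbitrarily if $\Sigma_u=\emptyset$. If $\Gamma$ contains the color $g=uv$, then $\Sigma_u\times\Sigma_v$ meets $\Pi_g$. If also $|\Sigma_u|+|\Sigma_v|\leq8/\delta^3$, then $g$ is satisfied with probability at least $\delta^6/64$. Hence, the fraction of colors contained in $\Gamma$ is at most $\delta/2+64\eta/\delta^6=\delta$.
\end{proof}

Given a tile system and an integer $h\geq2$, we define a partial order as follows. Its ground set $E$ consists of all triples $(j,\tau,z)$, where $j\in[h]$ is the \emph{level}, $\tau\in\mathcal{T}$, and $z\in\Omega^{[h]\setminus\{j\}}$. The \emph{box} of this element is
\[
\{\omega\in\Omega^h\mid\omega_j\in\tau\text{ and }\omega_i=z_i\text{ for all }i\neq j\}.
\]
It is a copy of $\tau$ on the axis-parallel line of $\Omega^h$ specified by $j$ and $z$. We draw an arc from $u\in E$ to $v\in E$ if $u$ has a smaller level than $v$ and their boxes intersect. The partial order is given by reachability along these arcs.

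Every chain is contained in a directed path. We therefore let the rows of the chain system be the vertex sets of all directed paths, including single vertices.

The \emph{class} of an element $(j,\tau,z)$ is the triple formed by $j$, the color of $\tau$, and $z$. We let $f(S)$ be the number of classes that meet $S$, which is the rank function of a partition matroid. Each level has $H\coloneqq|\mathcal{C}||\Omega|^{h-1}$ classes.

\subsection{Proof of Theorem~\ref{thm:hardness}}

The theorem follows from the next lemma, which we prove afterwards.

\begin{lem}\label{lem:gap}
Apply the construction to the tile system from Lemma~\ref{lem:tiles}. If the formula is satisfiable, then $\OPT\geq h(1-h\delta)H$. Otherwise, $\OPT\leq\big(h\delta+\frac1{1-\delta}\big)H$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
The height is at most $h$. Each level is an antichain, and hence it is feasible in every subsystem. For any weights $w\geq0$, some level has weight at least $w(E)/h$. So the hereditary gap is at most $h$ as well.

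Let $D\coloneqq h|\mathcal{T}||\Omega|$. Then $|E|\leq D^h$. An out-neighbor of an element is determined by its level, its tile, and a common point of the two boxes, so all out-degrees are at most $D$. Consequently, $m\leq|E|\cdot hD^{h-1}\leq D^{2h}$, and the system can be written down in time $D^{O(h)}$.

For part~(i), the ratio of the two bounds in Lemma~\ref{lem:gap} tends to $1/h$ as $\delta\to0$. For fixed $h$ and $\delta$, the reduction runs in polynomial time.

For part~(ii), fix $\gamma>0$, and let $h\coloneqq\lceil N^\gamma\rceil$ and $\delta\coloneqq1/(4h)$. By Lemma~\ref{lem:gap}, the optimum is at least $3hH/4$ in the satisfiable case and at most $3H/2$ otherwise. So any approximation ratio greater than $2/h$ decides satisfiability. With constants depending on $\gamma$, we have $\log D=O(\log^2h)$ and thus $\log m=O(h\log^2h)$. This gives $\log m/(\log\log m)^2=O(h)$. Since $m\geq h$ tends to infinity with $N$, a ratio of $\omega((\log\log m)^2/\log m)$ exceeds $2/h$ for large $N$. A polynomial-time algorithm with this ratio would therefore decide $3$-SAT in time $2^{O(N^\gamma\log^2N)}$. As $\gamma$ was arbitrary, part~(ii) follows.
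\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose that the formula is satisfiable, and let $\Gamma\subseteq\Omega$ be a set of density at most $\delta$ that contains all colors. Let
\[
S\coloneqq\{(j,\tau,z)\in E\mid\tau\subseteq\Gamma\text{ and }z_i\notin\Gamma\text{ for all }i<j\}.
\]
In each level, $S$ meets at least $(1-h\delta)H$ classes. To see that $S$ is an antichain, consider a directed path that starts at an element of $S$ of level $i$. All points in the first box have their $i$-th coordinate in $\Gamma$. On each later box, the $i$-th coordinate is constant, and consecutive boxes intersect. Hence, every later element $(j,\tau,z)$ of the path has $z_i\in\Gamma$, and so it does not belong to $S$.

Now suppose that the formula is unsatisfiable, and let $S$ be any antichain. Let $\Gamma_j\subseteq\Omega^h$ be the union of the boxes of the elements of $S$ of level $j$. No arc joins two elements of $S$, so the sets $\Gamma_1,\dots,\Gamma_h$ are pairwise disjoint.

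Fix $j$ and $z$, and let $d$ be the density of $\Gamma_j$ on the line specified by $j$ and $z$. There are $|\mathcal{C}|$ classes that belong to this line. If $d\leq1-\delta$, then $S$ meets at most $\delta|\mathcal{C}|$ of them by Lemma~\ref{lem:tiles}. Thus, for every value of $d$, it meets at most $(\delta+\frac d{1-\delta})|\mathcal{C}|$ of them. Summing over all $j$ and $z$ gives
\[
f(S)\leq H\sum_{j=1}^h\Big(\delta+\frac1{1-\delta}\cdot\frac{|\Gamma_j|}{|\Omega|^h}\Big)\leq\Big(h\delta+\frac1{1-\delta}\Big)H.\qedhere
\]
\end{proof}

\section{Conclusion}

For packing systems of hereditary gap at most $\alpha$, a rounding algorithm for linear objectives extends to submodular ones with a loss of $O(\alpha\log^2(2\alpha))$. For every fixed integer $\alpha\geq2$, a loss below $\alpha$ is $\mathsf{NP}$-hard to achieve, even on integral polytopes. In particular, constant-factor guarantees carry over for every class of $\{0,1\}$-packing problems that has constant-factor rounding algorithms for unit capacities and is closed under deleting constraints. Integrality alone is not enough, even if all inequalities are given.

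Our constants are large, and we have not tried to optimize them. We leave open the best ratio for totally unimodular packing systems, and whether the factor $\log^2(2\alpha)$ can be removed. We also do not know whether the dependence on $\beta$ in Corollary~\ref{cor:unit} can be made nearly linear.

\begin{thebibliography}{99}
\small

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
\emph{Journal of the ACM}, 45(3), 1998.

\bibitem{BKNS}
N.~Bansal, N.~Korula, V.~Nagarajan, and A.~Srinivasan.
Solving packing integer programs via randomized rounding with alterations.
\emph{Theory of Computing}, 8, 2012.

\bibitem{BE}
R.~Bar-Yehuda and S.~Even.
A local-ratio theorem for approximating the weighted vertex cover problem.
\emph{Annals of Discrete Mathematics}, 25, 1985.

\bibitem{Berge}
C.~Berge.
Balanced matrices.
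\emph{Mathematical Programming}, 2, 1972.

\bibitem{BZ}
S.~Bruggmann and R.~Zenklusen.
Submodular maximization through the lens of linear programming.
\emph{Mathematics of Operations Research}, 44(4), 2019.

\bibitem{CCPV}
G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CH}
T.~M. Chan and S.~Har-Peled.
Approximation algorithms for maximum independent set of pseudo-disks.
\emph{Discrete \& Computational Geometry}, 48(2), 2012.

\bibitem{CQ}
C.~Chekuri and K.~Quanrud.
Independent sets in elimination graphs with a submodular objective.
arXiv:2307.02022, 2023.

\bibitem{CRSVZ}
C.~Chekuri, L.~Rohwedder, N.~Singer, J.~Vondr\'ak, and R.~Zenklusen.
Submodular maximization over bipartite perfect matchings and matroid intersection bases.
arXiv:2609.21696, 2026.

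\bibitem{CVZ}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Submodular function maximization via the multilinear relaxation and contention resolution schemes.
\emph{SIAM Journal on Computing}, 43(6), 2014.

\bibitem{CG}
B.~Chor and O.~Goldreich.
On the power of two-point based sampling.
\emph{Journal of Complexity}, 5(1), 1989.

\bibitem{DS}
I.~Dinur and S.~Safra.
On the hardness of approximating label-cover.
\emph{Information Processing Letters}, 89(5), 2004.

\bibitem{EHR}
A.~Ene, S.~Har-Peled, and B.~Raichel.
Geometric packing under nonuniform constraints.
\emph{SIAM Journal on Computing}, 46(6), 2017.

\bibitem{FNS}
M.~Feldman, J.~Naor, and R.~Schwartz.
A unified continuous greedy algorithm for submodular maximization.
In \emph{Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science}, 2011.

\bibitem{FHO}
D.~R. Fulkerson, A.~J. Hoffman, and R.~Oppenheim.
On balanced matrices.
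\emph{Mathematical Programming Study}, 1, 1974.

\bibitem{KW}
D.~J. Kleitman and K.~J. Winston.
On the number of graphs without 4-cycles.
\emph{Discrete Mathematics}, 41(2), 1982.

\bibitem{Raz}
R.~Raz.
A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem{Stanley}
R.~P. Stanley.
Two poset polytopes.
\emph{Discrete \& Computational Geometry}, 1, 1986.

\end{thebibliography}

\end{document}
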